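# Beyond Block Identification: A Short Proof of Concept Identifiability under Causal Minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2025a) state that the latent concepts of a hierarchical selection model are component-wise identifiable under a sparsity constraint. Their argument identifies blocks of variables, recovers the graph by inclusion–exclusion, and repeatedly applies an external theorem on intersections of blocks. We give a self-contained proof of about one page. Each parent set is replaced by the span of its gradients. A likelihood ratio shows that the true span lies inside the estimated one, sparsity makes them equal, and intersecting spans isolates each concept. The proof needs no independence within a level and no smoothness of the estimated densities. We also observe that the original conditions, read literally, cannot hold together. Our proof does not use this: it establishes a more general theorem whose hypotheses can be met at every depth.

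## 1 Introduction

A learned feature has a stable meaning only if other models that fit the data equally well recover the same feature. Identifiability theory asks when this happens. For text-to-image generation, Kong et al. (2025a) study hierarchies in which each abstract concept is an effect of several concrete ones. Their main result, the Visual Concept Identification theorem, says that a model that fits the data with no more parents than the true model recovers every concept up to an invertible scalar transformation.

Their proof has four lemmas. Lemma B.1 identifies the block of variables that responds to a set of children. Lemma B.2 converts sizes of unions into sizes of intersections. Lemma B.3, imported from Kong et al. (2023), identifies the part shared by two blocks. Lemma B.4 combines these over all subsets of children. Most of this effort goes into intersecting blocks that are known only up to nonlinear maps.

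We ask two questions. *Can the blocks be avoided?* And *which hypotheses does the conclusion need?*

The blocks can be avoided by intersecting before integrating. At a fixed observation, a block is a subspace spanned by part of a basis, and such subspaces intersect exactly as their index sets do. We therefore work with gradients until only one remains, and then integrate a function of one variable. This removes the sets of children, the inclusion–exclusion, the imported theorem, and the Jacobian determinants. The graph is obtained as a by-product.

As for the hypotheses, the proof uses one conditional independence per child, and it does not require the levels to be decoded from the same observation. This freedom matters, because decoding all levels from one image conflicts with smooth transitions between them (Proposition B.1). Theorem 4.3 allows an observation for each level. It contains the theorem of Kong et al. as the case in which these observations coincide, and it applies to models of every depth (Example B.2).

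## 2 Related Work

**Hierarchical models.** The model, the conditions, and the top-down induction are due to Kong et al. (2025a). We know of no other proof of their theorem. Kong et al. (2025b) use a similar induction when the components of a level are conditionally independent, with a condition on second derivatives. Kong et al. (2026) treat discrete selection hierarchies.

**Identification through sparsity.** The closest method is mechanism sparsity (Lachapelle et al., 2022; 2026). It combines sufficient variability, an edge count, and a criterion on intersections in the graph. Zheng et al. (2022) use a related intersection criterion. These arguments find a permutation within the support of an invertible matrix and then compare sparsity patterns. The nonparametric theory of Lachapelle et al. (2026) also develops graph-preserving maps. It assumes conditionally independent latent variables, which selection generally does not give.

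Zheng et al. (2026a) identify the block of variables relevant to a task, modeled as a collider. As we do, they bound the size of the estimated block from below and use sparsity to force equality. Zheng et al. (2026b) identify set-theoretic combinations of blocks under a sparse decoder. Our proof needs neither a preliminary matching of coordinates nor an analysis of matrix sparsity patterns.

**Sufficiency and gradient spans.** The ingredients of our proof are known. Likelihood ratios factor through sufficient statistics (Halmos and Savage, 1949), and ranks of their derivatives bound the dimension of such statistics (Barankin and Katz, 1959). Gradient spans are standard in sufficient dimension reduction (Samarov, 1993; Xia et al., 2002). Differentiating a difference of log densities is standard in nonlinear ICA (Hyvärinen et al., 2019; Kong et al., 2022), and is also the computation behind Lemma B.1 of Kong et al. (2025a). Intersecting spans to isolate one vector appears in uniqueness proofs for dictionary learning (Hillar and Sommer, 2015; Garfinkle and Hillar, 2019). Our contribution is to apply this last argument at each point, which makes the nonlinear block machinery unnecessary.

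## 3 Hierarchical Concept Models

**Notations.** Random variables are upper case, their values are lower case, and vectors are bold. We write $n(\cdot)$ for dimension and $[L]=\{1,\dots,L\}$. For an index set $A$, $\mathbf z_A$ is the corresponding subvector. The differential, or gradient, of $f$ is $\mathrm df$.

**Hierarchical processes and selection graphs.** The text $\mathbf Z_0=\mathbf D$ is discrete and observed. The concepts $\mathbf Z_l\in\mathbb R^{n(\mathbf Z_l)}$, $l\in[L]$, are continuous and latent. Kong et al. (2025a) generate them, together with the image $\mathbf X=\mathbf Z_{L+1}$, by the Markov chain

$$
\mathbf Z_0\sim\mathbb P(\mathbf Z_0),\qquad \mathbf Z_l\sim\mathbb P(\mathbf Z_l\mid\mathbf Z_{l-1}),\quad l\in[L+1].\tag{1}
$$

Edges of the selection graph point from level $l$ to level $l-1$. A scalar variable $U$ on level $l-1$ thus has its parents $\mathrm{Pa}(U)$ on level $l$. The chain gives $U\perp\mathbf X\mid\mathbf Z_l$, and the Markov property of the graph gives $U\perp\mathbf Z_l\mid\mathrm{Pa}(U)$. Together they give $U\perp\mathbf X\mid\mathrm{Pa}(U)$.

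**Model specifications.** This last property is all that we keep. A *specification* consists of a layered graph and a joint law of text, concepts, and observations $\mathbf X_1,\dots,\mathbf X_L$, such that

$$
U\perp\mathbf X_l\mid\mathrm{Pa}(U)\qquad\text{for every }l\in[L]\text{ and every }U\text{ on level }l-1.\tag{2}
$$

Each $\mathbf X_l$ takes values in a fixed sample space $\mathcal X_l$, which is an open subset or a smooth submanifold of a Euclidean space. The *observed distribution* is the law of $(\mathbf D,\mathbf X_1,\dots,\mathbf X_L)$. The original model is the case $\mathbf X_1=\dots=\mathbf X_L=\mathbf X$.

## 4 Identifiability under Causal Minimality

**Definition 4.1 (Component-wise Identifiability).** A vector $\hat{\mathbf Z}$ identifies $\mathbf Z$ *component-wise* when $\hat Z_k=h_k(Z_{\pi(k)})$ for all $k$, for some permutation $\pi$ and invertible functions $h_k$.

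**Condition 4.2 (Identification Conditions).** The following hold for each $l\in[L]$ and each $U$ on level $l-1$, where $\tilde{\mathbf Z}=\mathrm{Pa}(U)$ and $m=n(\tilde{\mathbf Z})$.

- **(i) Informativeness.** $\mathbf X_l=g_l(\mathbf Z_l,\boldsymbol\epsilon_l)$, where $\boldsymbol\epsilon_l$ is a noise vector and $g_l$ is a diffeomorphism from an open set onto $\mathcal X_l$.

- **(ii) Smooth Density.** The density $p(\tilde{\mathbf z}\mid u)$ is positive and smooth in its continuous arguments. The pair $(\mathbf Z_l,\boldsymbol\epsilon_l)$ has a positive density on the domain of $g_l$, which is $\mathbb R^{n(\mathbf Z_l)}\times\mathcal E_l$ with $\mathcal E_l$ open and connected.

- **(iii) Sufficient Variability.** Put $\mathbf w(\tilde{\mathbf z},u)=\nabla_{\tilde{\mathbf z}}\log p(\tilde{\mathbf z}\mid u)$. At every $\tilde{\mathbf z}$, the differences $\mathbf w(\tilde{\mathbf z},u)-\mathbf w(\tilde{\mathbf z},u')$ span $\mathbb R^m$ as $u,u'$ range over the values of $U$.

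- **(iv) Sparse Connectivity.** Every concept on level $l$ is the only common parent of some nonempty set of its children.

**Interpreting Condition 4.2.** These are the four conditions of Kong et al. (2025a), with the conventions of their proof written out. Item (i) makes concepts functions of observations, and (ii) lets us take logarithms and derivatives. Item (iii) says that a child detects every direction in which its parents can move. Item (iv) says that the children distinguish the parents from one another. Appendix B compares the two formulations in detail.

**Theorem 4.3 (Concept Identification).** *Let $\boldsymbol\theta$ and $\hat{\boldsymbol\theta}$ be specifications with the same observed distribution and the same number of concepts on each level. Suppose that $\boldsymbol\theta$ satisfies Condition 4.2, that $\hat{\boldsymbol\theta}$ satisfies Condition 4.2(i), and that*

$$
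n(\mathrm{Pa}(\hat U))\le n(\mathrm{Pa}(U))\tag{3}
$$

*for corresponding variables $\hat U,U$ on levels $0,\dots,L-1$. Then $\hat{\mathbf Z}_l$ identifies $\mathbf Z_l$ component-wise for every $l\in[L]$. The resulting permutations also match the two graphs.*

The correspondence in (3) may be any bijection fixed in advance on each level, or the one obtained by identifying that level. The proof uses only the sum of (3) over a level.

**Proof sketch for Theorem 4.3.** Suppose that level $l-1$ is identified, and view the level-$l$ concepts of both models as functions of $\mathbf X_l$.

1. A likelihood ratio between two values of a child is a function of its parents in either model. The gradients of these ratios span the gradients of the true parents. Hence the true span lies inside the estimated span.
2. By (3), the spans have equal dimension, so they coincide.
3. By (iv), intersecting these spans leaves one true gradient parallel to one estimated gradient. The two concepts are therefore monotone functions of each other.

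Appendix A gives the complete proof.

**Implications.** It suffices to bound the total number of edges between each pair of adjacent levels. The parents of a child may also depend on the remaining concepts of their level, whereas Lemma B.1 of Kong et al. (2025a) assumes that the changing block is independent of its complement. Finally, the number of concepts need not be known in advance (Remark A.2).

## 5 Conclusion

Concept identification under causal minimality follows from one inclusion of gradient spans, a dimension count, and an intersection.

**Limitations.** The theorem concerns exact equality of distributions and gives no finite-sample guarantee. For $L\ge2$, its hypotheses can be met only when the observations do not all coincide. We do not claim that trained diffusion models satisfy them.

# Appendix

## A Proofs

### Proof for Theorem 4.3

By (i), every concept in either model is a function of the observations. The observed distributions agree, so we can evaluate both models on the same random observations. Then (2) holds for both.

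Fix a level $l$ and drop its subscript. Let $z_j(\mathbf x)$ and $\hat z_k(\mathbf x)$ be the concept coordinates of $g^{-1}(\mathbf x)$ and $\hat g^{-1}(\mathbf x)$. At each $\mathbf x\in\mathcal X$, define

$$
T(A)=\operatorname{span}\{\mathrm dz_j:j\in A\},\qquad \hat T(B)=\operatorname{span}\{\mathrm d\hat z_k:k\in B\}.
$$

The differentials of a coordinate system are linearly independent. Therefore

$$
\dim T(A)=|A|,\qquad T(A)\cap T(A')=T(A\cap A'),\tag{4}
$$

and the same holds for $\hat T$.

**Lemma A.1 (Span Inclusion).** *Let $U$ be a variable on level $l-1$ of $\boldsymbol\theta$ with parents $\mathbf Z_A$. If $U\perp\mathbf X\mid\hat{\mathbf Z}_B$, then $T(A)\subseteq\hat T(B)$ at every $\mathbf x$.*

*Proof.* For values $u,u'$ of $U$, consider the smooth function

$$
f_{u,u'}(\mathbf x)=\log p(\mathbf z_A(\mathbf x)\mid u)-\log p(\mathbf z_A(\mathbf x)\mid u').
$$

Its differential is $\sum_{j\in A}\big(w_j(\mathbf z_A,u)-w_j(\mathbf z_A,u')\big)\,\mathrm dz_j$. By (iii), these differentials span $T(A)$. It remains to show that each lies in $\hat T(B)$.

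By (2) and the hypothesis, $\mathbb P(U\mid\mathbf Z_A)=\mathbb P(U\mid\mathbf X)=\mathbb P(U\mid\hat{\mathbf Z}_B)$. Take densities with respect to the law of $U$, using Bayes' rule on the left and writing $q$ for the density on the right:

$$
\frac{p(\mathbf z_A(\mathbf x)\mid u)}{p(\mathbf z_A(\mathbf x))}=q(u,\hat{\mathbf z}_B(\mathbf x))\qquad\text{for almost every }(u,\mathbf x).
$$

Divide this identity at $u$ by the one at $u'$. For almost every pair $(u,u')$, we find that $f_{u,u'}$ agrees almost everywhere with a function of $\hat{\mathbf z}_B$.

Continuity removes the null sets. Since $\mathbf X$ has a positive density, its null sets are Lebesgue null in the coordinates $\hat g^{-1}$. In any box of these coordinates, Fubini's theorem shows that the continuous function $f_{u,u'}$ is constant on almost every slice $\{\hat{\mathbf z}_B=\text{const}\}$. Its derivatives along the slices are continuous, so they vanish everywhere. Thus $\mathrm df_{u,u'}\in\hat T(B)$ at every $\mathbf x$. For discrete $U$, this covers all pairs $(u,u')$. For continuous $U$, it covers a dense set of pairs, and hence all pairs by continuity of $\mathbf w$. ∎

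*Proof of Theorem 4.3.* We use induction on $l$. Level $0$ is shared by the two models. Suppose that level $l-1$ is identified, and relabel it so that each $\hat U_i$ is an invertible function of $U_i$. Let $A_i$ and $B_i$ index the parents of $U_i$ and $\hat U_i$.

**Step 1: inclusion.** The variables $U_i$ and $\hat U_i$ generate the same $\sigma$-algebra. Hence (2) for $\hat{\boldsymbol\theta}$ gives $U_i\perp\mathbf X\mid\hat{\mathbf Z}_{B_i}$, and Lemma A.1 gives $T(A_i)\subseteq\hat T(B_i)$.

**Step 2: dimension count.** By (4), $|A_i|\le|B_i|$ for every $i$. Summing (3) gives $\sum_i|B_i|\le\sum_i|A_i|$. Therefore $|A_i|=|B_i|$, and

$$
T(A_i)=\hat T(B_i)\qquad\text{for every }i\text{ and every }\mathbf x.\tag{5}
$$

**Step 3: intersection.** Fix $j$. By (iv), there is a nonempty set $I$ with $\bigcap_{i\in I}A_i=\{j\}$. Intersecting (5) over $I$ and using (4) gives

$$
T(\{j\})=\hat T\Big(\bigcap_{i\in I}B_i\Big).
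$$

The left side is a line, so $\bigcap_{i\in I}B_i$ consists of one index $\sigma(j)$. This index does not depend on $\mathbf x$. Thus $\mathrm d\hat z_{\sigma(j)}$ is a nonzero multiple of $\mathrm dz_j$ everywhere. Distinct $\mathrm dz_j$ are not parallel, so $\sigma$ is injective, and hence a permutation. By (5), $\sigma(A_i)=B_i$, which matches the graphs.

Finally, regard $\hat z_{\sigma(j)}$ as a function of $(\mathbf z,\boldsymbol\epsilon)\in\mathbb R^{n(\mathbf Z)}\times\mathcal E$. Its derivative in $z_j$ never vanishes, and all its other partial derivatives are zero. The slices $\{z_j=\text{const}\}$ are connected, so $\hat z_{\sigma(j)}=h_{\sigma(j)}(z_j)$ for a smooth function with nonvanishing derivative on $\mathbb R$. This function is strictly monotone, hence invertible onto its range. Level $l$ is therefore identified, with $\pi=\sigma^{-1}$. ∎

**Remark A.2 (Unknown Number of Concepts).** Equal level sizes were used only to make the injection $\sigma$ surjective. Since $\sigma(A_i)=B_i$, its image contains every estimated concept that has a child. One may therefore assume instead that every estimated concept has a child.

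## B Key Concept Discussions

**Comparison with the original statement.** To obtain the theorem of Kong et al. (2025a), set every $\mathbf X_l$ equal to $\mathbf X$. Property (2) was derived in Section 3. Their variability condition supplies $m$ independent differences, which is (iii). We have made three conventions explicit.

1. *Images are paired with text.* Their statement writes $\mathbb P(\mathbf X)$ for the observed distribution. Their proof sketch uses the paired text, and their Lemma B.1 starts by equating conditional densities given it. Pairing is necessary: otherwise a rotation of a standard Gaussian $\mathbf Z_1$ could be absorbed into the decoder without changing the image law.

2. *Densities are positive on connected product domains.* Their Lemma B.1 assumes a smooth density given the conditioning variable, and their Lemma B.4 applies it to single children. Its proof takes logarithms of the concept and noise densities, and passes from a vanishing Jacobian block to a global function. Item (ii) records these conventions.

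3. *Level sizes agree, and every concept is a parent.* The permutation in their definition presupposes the first. The second is how their connectivity condition covers all concepts. A variable with no child could be mixed with the noise.

We do not use their decoder at level $0$, their density $p(\mathbf x\mid\mathbf z_L)$, smoothness of the estimated densities, or faithfulness beyond the Markov property.

**Validity of the conditions.** As printed, the original conditions require, for each $l\in[L]$, both that $\mathbf X$ determine $\mathbf Z_l$ and that $p(\mathbf z_{l+1}\mid\mathbf z_l)$ be a smooth density. These requirements conflict.

**Proposition B.1.** *In the chain (1), suppose that for some $l\in[L]$ the vector $\mathbf Z_l$ has an atomless law and is a function of $\mathbf X$. Then $\mathbb P(\mathbf Z_{l+1}\mid\mathbf Z_l)$ has no Lebesgue density.*

*Proof.* The chain gives $\mathbf Z_l\perp\mathbf X\mid\mathbf Z_{l+1}$. Since $\mathbf Z_l$ is a function of $\mathbf X$, it is conditionally independent of itself given $\mathbf Z_{l+1}$. Hence $\mathbf Z_l=\phi(\mathbf Z_{l+1})$ almost surely for some measurable $\phi$.

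For almost every $\mathbf v$, the conditional law given $\mathbf Z_l=\mathbf v$ is then carried by $\phi^{-1}(\mathbf v)$. If these laws had densities, uncountably many disjoint sets would have positive Lebesgue measure. This is impossible. ∎

The word-for-word statement is thus vacuously true. Dropping the unused requirements on the level-$0$ decoder and on $p(\mathbf x\mid\mathbf z_L)$ repairs the case $L=1$. For $L\ge2$ the conflict remains at $l=1$. Allowing one observation per level removes it, as the next example shows.

**Example B.2 (Models of Every Depth).** Take any layered graph satisfying (iv). For instance, use three variables per level, with parent sets $\{1,2\}$, $\{2,3\}$, $\{1,3\}$. Let $\mathbf Z_L$ be standard Gaussian. Moving upward, draw the variables of each level independently given the levels below, with

$$
p(u\mid\tilde{\mathbf z})\propto e^{-u^2}\exp\Big(\sum_{k=1}^m\tanh(\tilde z_k)\,(\tanh u)^k\Big).
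$$

Here $u\in\mathbb R$ for a concept and $u\in\{0,\dots,m\}$ for a text variable. Set $\mathbf X_l=g_l(\mathbf Z_l,\boldsymbol\epsilon_l)$, with arbitrary diffeomorphisms $g_l$ and fresh independent Gaussian noise.

Property (2) and item (i) hold by construction. The sum in the exponent and each of its derivatives are bounded. Differentiation under the integral therefore gives smooth positive densities for all subvectors of each concept level, and Bayes' rule gives (ii). Finally,

$$
\mathbf w(\tilde{\mathbf z},u)-\mathbf w(\tilde{\mathbf z},0)=\big(\operatorname{sech}^2(\tilde z_k)\,(\tanh u)^k\big)_{k=1}^m.
$$

For $u=1,\dots,m$, these vectors form a Vandermonde matrix with distinct nodes, up to nonzero row and column factors. This proves (iii).

**Why not encode all levels jointly in one image?** One might instead assume only that $\mathbf X$ is a diffeomorphic image of $(\mathbf Z_1,\dots,\mathbf Z_L)$. The conclusion then fails. Let $D$ be a fair bit, and put $Z_1=D+N_1$ and $Z_2=Z_1+N_2$ with independent standard Gaussian noises. Let $\mathbf X=(Z_1,Z_2)$.

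The alternative $\hat Z_1=Z_1$, $\hat Z_2=Z_1-N_2$ has the same graph and the same joint law with $D$. Both models have smooth positive transitions and satisfy (iii) and (iv), and $\mathbf X$ is an invertible linear image of either pair. Yet $\hat Z_2$ is not a function of $Z_2$. Property (2) fails here at $l=2$, so it cannot be dropped from Theorem 4.3.
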